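# Optimal Regret for Latent Clusters in Contextual Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential decision making for $N$ users who fall into $C$ hidden clusters, where users in a cluster face the same environment. For bandits with $M$ arms and $C=\widetilde O(1)$, the optimal regret over $T$ rounds is known to be $\widetilde\Theta(\sqrt{(N+M)T})$. We prove that the number of users still enters additively when the environment has $S$ observed states. For contextual bandits, our algorithm CLEAVE has regret $\widetilde O(\sqrt{(N+SM)T})$ for every $T$. For episodic Markov decision processes whose rewards and transitions both depend on the cluster, it attains the same rate, up to a polynomial in the episode length, once $T$ exceeds a polynomial in the problem size. Both bounds are minimax optimal in $N,S,M,T$ up to logarithmic factors. Neither assumes separation, incoherence or balanced clusters. The main tool is a procedure that amplifies a difference between clusters that is far too weak to classify any single user, until the users can be split without error.

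## 1 INTRODUCTION

A recommendation system sees part of what determines a user's response, such as the query or the state of the session. The user's taste stays hidden. A standard model for the hidden part places $N$ users in $C$ unknown clusters, with identical preferences inside each cluster [Maillard and Mannor, 2014].

Pal et al. [2023] motivate this model by the need to handle observed and latent context together, and they analyze the case without observed context. With $M$ arms and constant $C$, their algorithm LATTICE has regret $\widetilde O(\sqrt{(N+M)T})$ under incoherence and conditioning assumptions. Lee et al. [2023] obtained the rate without these assumptions. Lu and Zhang [2026] found the optimal dependence on $C$. In this work we add $S$ observed contexts or states.

Following Pal et al., we obtain a target from two easier problems. A learner who is told the clusters must learn $C$ tables with $SM$ entries each. A learner who is told the tables must choose among $C$ policies for each of $N$ users. For small $C$, the two costs add up to the *reference regret* $\sqrt{(N+SM)T}$. The question is whether a learner who is told neither can match it.

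Without contexts, one can find an arm on which two clusters differ by letting a user pull it repeatedly. With contexts, the difference may be spread over all $S$ contexts, on one unknown arm in each. A user may then have too few observations of any one entry to see it, while a random policy meets only a $1/M$ fraction of the relevant entries. Existing methods consequently pay a factor of $S$ or $M$ for every user (Remark 1).

We show that the reference regret is attainable when $C=\widetilde O(1)$.

- **Contextual bandits.** The regret is $\widetilde O(\sqrt{(N+SM)T})$ for every $T$ and every unknown context distribution (Theorem 2).
- **Reinforcement learning.** With episodes of length $H$ and a different unknown MDP in each cluster, the regret is $\widetilde O(H^2\sqrt{(N+HSM)T})$ for polynomially large $T$ (Theorem 4). The MDPs may be arbitrarily close to one another.

Both results follow from a theorem about a general feedback model (Theorem 1). They are statistical results. The algorithm uses exhaustive search, and its dependence on $C$ is a polynomial that we have not optimized.

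### 1.1 Other Related Work

**Contextual Bandits with Latent Structure.** Zhou and Brunskill [2016] learn latent user models in a preliminary phase. Gentile et al. [2014] cluster linear bandits under separation and eigenvalue assumptions. Shared-representation methods avoid separation, but in dimension $SM$ the bound of Hu et al. [2021] contains the term $\sqrt{CNSMT}$. Duong et al. [2024] obtain a leading per-task cost free of the ambient dimension for ellipsoidal action sets. Jedra et al. [2024] treat low-rank reward matrices with no context besides the user.

**Multi-task Reinforcement Learning.** Brunskill and Li [2013] and Nguyen and Mehta [2023] consider tasks drawn from a few unknown MDPs, and assume that the MDPs are separated. Agarwal et al. [2022] bound the sample complexity when users share their dynamics and have low-rank rewards.

**Techniques.** We take *nice* sets of users, and their refinement by connected components, from Pal et al. Testing at several sample sizes to catch small clusters is due to Lee et al. Products of independent estimates are used by Kong et al. [2020] to learn from many small tasks. We also use inverse gap weighting [Abe and Long, 1999], optimal design [Kiefer and Wolfowitz, 1960], determinant doubling [Awerbuch and Kleinberg, 2008], and $1/n$ exploration bonuses [Ménard et al., 2021]. Adaptive amplification of a weak signal appears in bandit phase retrieval [Lattimore and Hao, 2021], where it relies on the action set being a ball.

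## 2 PROBLEM FORMULATION

**Notations:** We write $[n]=\{1,\dots,n\}$. A *dyadic* number is an integer power of two. The symbol $\mathrm{poly}(\cdot)$ denotes a polynomial with absolute degree and coefficients, and $\widetilde O$ suppresses logarithmic factors.

The $N$ users are partitioned into at most $C$ unknown clusters of arbitrary sizes. In round $t\le T$, the learner sees an independent, uniformly random user $u(t)$ and chooses an action $\pi(t)$ from a finite set $\Pi$. If $V_u(\pi)$ is the expected reward of $\pi$ for user $u$, then
$$\mathrm{Reg}(T)=\sum_{t\le T}\Big(\max_{\pi\in\Pi}V_{u(t)}(\pi)-V_{u(t)}(\pi(t))\Big).$$
The learner knows $C$ and $T\ge2$. We consider three settings.

**Contextual Bandits (CB).** Each round has a context $x\in[S]$, drawn independently from an unknown distribution. An action is a policy $\pi:[S]\to[M]$. The learner sees $x$ and a reward with mean $P_u(x,\pi(x))$ and second moment at most one. The table $P_u$ depends only on the cluster of $u$.

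**Markov Decision Processes (MDP).** Each round is an episode of $H$ steps from a fixed initial state, with $S$ states, $M$ arms and rewards in $[0,1]$. Rewards and transitions are unknown, and they depend on the step and on the cluster. An action is a deterministic Markov policy, and the learner sees the trajectory.

**Item Feedback (IF).** There are $K$ items. Each action has a known vector $d^\pi\in[0,1]^K$ with $\sum_i d_i^\pi\le1$. Each user has an unknown vector $f_u\in[-1,1]^K$ that depends only on the cluster, and $V_u(\pi)=\sum_i d^\pi_if_u(i)$. Playing $\pi$ for $u$ reveals a random vector $Z$, independent of the past given $(u,\pi)$, with
$$\mathbb E Z_i=d_i^\pi f_u(i),\qquad \mathbb E(\xi^\top Z)^2\le\sum_i d_i^\pi\xi_i^2\quad\text{for all }\xi\in\mathbb R^K.\tag{1}$$
For example, the action may select item $i$ with probability $d_i^\pi$ and reveal that item and its reward.

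**Remark 1.** In CB, running the algorithm of Lu and Zhang in each context gives regret $\widetilde O(\sqrt{CS(N+M)T})$. Running EXP4 [Auer et al., 2002] over all $C^NM^{CS}$ clustered policies gives $\widetilde O(\sqrt{M(N+CS)T})$. For constant $C$, $S=M$ and $N=M^2$, both are of order $M^{3/2}\sqrt T$, whereas the reference regret is $M\sqrt T$. In the MDP setting with fixed $H$, treating users separately gives order $\sqrt{NSMT}$ [Azar et al., 2017].

## 3 PRELIMINARIES

We work in IF. We may assume $C\le N\le T$ and $K\le T$, since otherwise our bounds are trivial or $C$ can be decreased. Fix a large absolute constant $c_0$ and put
$$L=\lceil c_0\log T\rceil,\qquad B=CL.$$
"With high probability" (w.h.p.) means with probability $1-e^{-\Omega(L)}$ given the past. We use $\mathrm{poly}(T,B)$ such events, so all of them hold with probability at least $1-T^{-3}$.

**Lemma 1** (standard).

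(a) Consider independent variables with a common mean and variance at most $\sigma^2$. The median of $L$ averages of $k$ variables each is w.h.p. within $2\sigma/\sqrt k$ of the mean.

(b) Let $X$ be a sum of adapted variables in $[0,1]$, and let $X'$ be the sum of their conditional means. Then w.h.p. $X\le2X'+2L$ and $X'\le2X+2L$.

**Definition 1** [Pal et al., 2023]. A set of users is *nice* if it is a union of clusters.

**Sweeps.** We divide time into *sweeps*, each lasting until every user has arrived. A user plays the same action throughout a sweep, and only its first observation is kept. There are at most $\lceil T/N\rceil$ sweeps. W.h.p. a sweep lasts at most $NL/4$ rounds and contains at most $L$ arrivals of each user. At the cost of a factor $L$ in regret, we may therefore assume that every user plays exactly once per sweep.

**Functions of the user.** Fix a nice set $\mathcal U$ of $n$ users. For functions on $\mathcal U$, let
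$$\langle\phi,\psi\rangle=\frac1n\sum_{u\in\mathcal U}\phi(u)\psi(u),\qquad \|\phi\|^2=\langle\phi,\phi\rangle .$$
We write $\phi^\circ$ for $\phi$ minus its mean, and $\|\cdot\|_2$ for the ordinary Euclidean norm. Let $\mathcal H$ be the space of mean-zero functions that are constant on clusters. Its dimension is less than $C$. Let $\bar f$ be the average of $f_u$ over $\mathcal U$, and define $v_i\in\mathcal H$ by $v_i(u)=f_u(i)-\bar f(i)$. Note that $\|v_i\|\le1$.

## 4 CLEAVE ALGORITHM FOR IF AND CB

### 4.1 Algorithm and Proof Overview

CLEAVE treats a nice set as a single user with reward vector $\bar f$, while searching for a reason to split it. When it finds one, it restarts on each part.

Exploration has to be cheap. Given an accuracy $\epsilon$ and an estimate $\hat f$ of $\bar f$, let $\hat\pi$ maximize $\hat V(\pi)=\sum_id_i^\pi\hat f(i)$. Set
$$\hat g(\pi)=\hat V(\hat\pi)-\hat V(\pi),\qquad \omega_\pi=\frac{\epsilon}{\epsilon+\hat g(\pi)}.$$
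The *probe* for $\pi$ plays $\pi$ with probability $\omega_\pi$ and returns its feedback. Otherwise it plays $\hat\pi$ and returns zero. We identify the probe with the vector $q=\omega_\pi d^\pi$. Its output satisfies (1) with $q$ in place of $d^\pi$. A *query* runs one probe on one user. Users with no pending query play $\hat\pi$.

We use the parameters
$$\ell=\Big\lceil\frac{B^{17}(1+K/n)}{\epsilon^2}\Big\rceil,\qquad \nu=\frac1{\sqrt{n\ell}},\qquad\gamma=\frac{\epsilon}{B^5}.\tag{2}$$

**Algorithm 1: CLEAVE($\mathcal U$).** Set $\hat f=0$. For $\epsilon=1,\frac12,\frac14,\dots$:

1. Form the probes from $\hat f$ and $\epsilon$.
2. Run SPLIT. If it returns a partition, start a new copy of CLEAVE on each part and stop.
3. Choose a distribution over probes whose mean $\bar q$ maximizes $\sum_i\log\bar q_i$, omitting items that no probe supports. For $L\ell$ sweeps, let each user run an independent probe from this distribution. Each sweep gives the estimate $\frac1n\sum_uZ_i(u)/\bar q_i$ of $\bar f(i)$. Let the new $\hat f(i)$ be the median of means of these estimates.

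The main work is in SPLIT. Call a nonempty set $I$ of items *$p$-feasible* if some probe has $q_i\ge p$ for all $i\in I$. A *test* consists of $p$, such a set $I$, and signs $\sigma_i\in\{\pm1\}$. We identify it with the function
$$\phi(u)=\sqrt{p/|I|}\,\sum_{i\in I}\sigma_if_u(i).$$
Since $p|I|\le1$, we have $|\phi|\le1$. One query gives the *reading* $\sqrt{p/|I|}\sum_{i\in I}\sigma_iZ_i/q_i$. By (1), it has mean $\phi(u)$ and variance at most one.

Given tests $\phi_1,\dots,\phi_J$, call a test $\phi$ *explained* if
$$\Big\|\phi-\alpha_0-\sum_j\alpha_j\phi_j\Big\|_\infty\le\nu\quad\text{for some }\alpha_0\in\mathbb R,\ \|\alpha\|_2\le1.\tag{3}$$
Two subroutines, specified in Appendix A, look for a test and *certify* that it is not explained.

**Algorithm 2: SPLIT.** Start with an empty list of tests. Repeat at most $B$ times:

1. Run DISCOVER and AMPLIFY. If neither certifies a test, return "no split".
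2. Append one certified test $\phi$ to the list.
3. Estimate $\phi(u)$ to within $\gamma/(4C)$ for every user. Link two users if their estimates differ by at most $\gamma/(2C)$. If this graph is disconnected, return its components.

The following heuristic example shows why two subroutines are needed. Take two equal clusters and $N=SM$. In each context one hidden arm has mean $+\epsilon$ for the first cluster and $-\epsilon$ for the second. All other arms have mean zero. The reference regret allows about $1/\epsilon^2$ pulls per user.

Suppose we know a fraction $\rho$ of the hidden arms. They reveal each user's cluster with signal-to-noise ratio about $\rho$, which is too small to classify anyone. However, weighting new rewards by these noisy labels is as informative as $\rho N/\epsilon^2$ labeled pulls. That suffices to examine a fraction $\rho$ of all $SM$ entries, and a slightly larger budget doubles $\rho$. AMPLIFY performs this step.

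To start the process, all users pull one common arm in each context. About $S/M$ of these arms are hidden ones, and second moments across users identify them. DISCOVER performs this step.

With more clusters, a contrast that cannot be amplified may conceal one that can. We therefore measure progress by the volume of the ellipsoid in (3).

### 4.2 Theoretical Guarantees

**Lemma 2.** Let $\mathcal U$ be nice. W.h.p., SPLIT uses at most $\mathrm{poly}(B)(1+K/n)/\epsilon^2$ sweeps, and one of the following holds:

1. It returns a partition of $\mathcal U$ into at least two nice sets.
2. It returns "no split", and $\sum_iq_i\|v_i\|^2<\epsilon^2$ for every probe $q$.

**Theorem 1.** In IF, with probability at least $1-T^{-3}$, CLEAVE($[N]$) satisfies
$$\mathrm{Reg}(T)\le\mathrm{poly}(C,\log T)\sqrt{(N+K)T}.$$
If CLEAVE is started on any nice set, the same bound holds for the regret of that set.

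The bound does not depend on the number of actions. This lets us take actions to be policies.

**Theorem 2.** In CB, there is an algorithm with
$$\mathbb E\,\mathrm{Reg}(T)\le\mathrm{poly}(C,\log T)\sqrt{(N+SM)T}.$$
Suppose instead that the context distribution depends on the cluster, and that every cluster contains at least a known fraction $w_0$ of the users. Then the bound holds with an extra factor $1/w_0$.

For constant $C$ and $N\ge SM$, polylogarithmically many rounds per user therefore make the average regret small. The bounds of Remark 1 need about $\min\{S,M\}$ rounds per user.

#### 4.2.1 Lower Bounds

**Theorem 3.** Let $C,M\ge2$. In CB, and in the MDP setting with $H\ge2$, every algorithm has expected regret $\Omega(\min\{T,\sqrt{(N+SM)T}\})$ on some instance.

This is the usual multi-armed bandit lower bound, applied as in Pal et al. It shows that Theorem 2 is optimal up to logarithmic factors when $C=\widetilde O(1)$.

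## 5 CLEAVE ALGORITHM FOR MDPs

We take the items to be the triples (step, state, arm), so $K=HSM$. The visit probabilities are now unknown and depend on the cluster, so (1) does not hold directly. The algorithm has two components.

- **Coarse Learning:** Each user estimates its own MDP in three stages, on shrinking sets of policies. This costs $O(\sqrt T)$ regret when $T$ is large. It produces nice groups, each within Hellinger distance roughly $T^{-0.4}$ of a known reference MDP on the remaining policies.
- **Linearization:** Near the reference MDP, the value of every remaining policy is almost linear in the mean temporal-difference errors. We run CLEAVE on these errors.

The first component leaves unresolved the differences of order $T^{-1/2}$, which determine the minimax rate.

**Theorem 4.** There is an absolute constant $c_1$ such that, in the MDP setting with $T\ge(2NSMH)^{c_1}$, this algorithm satisfies
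$$\mathbb E\,\mathrm{Reg}(T)\le\mathrm{poly}(C,\log T)\,H^2\sqrt{(N+HSM)T}.$$

**Remark 2.** If all users share known transitions, the condition on $T$ is unnecessary. Let $d_i^\pi$ be the probability of visiting $i$, divided by $H$. Let $Z_i$ be the reward collected at $i$, divided by $H$. Cauchy–Schwarz gives (1), and Theorem 1 applies directly.

## 6 CONCLUSION

With few clusters, the regret in tabular contextual bandits is, up to logarithmic factors, the cost of learning the environments plus the cost of assigning users to them. The same holds in tabular reinforcement learning with fixed episode length, after polynomially many episodes. Three questions remain open: the optimal dependence on $C$ and $H$, whether the condition on $T$ in Theorem 4 can be removed, and whether these rates can be attained in polynomial time.

---

**Organization:** Appendix A specifies the two subroutines and proves Lemma 2. Appendix B proves Theorems 1–3. Appendix C proves Theorem 4.

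## A Proof of Lemma 2

A completed phase lasts at least $\ell$ sweeps, so only phases with $\epsilon\ge1/T$ occur. Hence $1/\nu\le\mathrm{poly}(T,B)$, and each dyadic parameter below takes at most $L/10$ values. The current list is $\phi_1,\dots,\phi_J$, with $J<B$.

For each dyadic $p\in[\epsilon^2/(8K),1]$ and dyadic integer $m\le K$, fix a maximal family of disjoint $p$-feasible sets of size $m$. We call its members *blocks*, and attach to each a probe that witnesses its feasibility. The number $G$ of blocks satisfies $Gm\le K$. By maximality, every $p$-feasible set has fewer than $m$ items outside the blocks.

### A.1 The DISCOVER subroutine

A *session* draws an independent uniform user from $\mathcal U$ and takes a prescribed number of samples from that user.

**Lemma 3.** Let $1/\mathrm{poly}(T,B)\le\kappa\le\epsilon$. Let $\chi$ be constant on clusters, with $|\chi|\le B$. Suppose that samples from user $u$ have mean $\chi(u)$ and variance at most 2. There is a non-adaptive procedure that

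- accepts with probability at least $3/4$ if $\|\chi\|_\infty\le\kappa/B$;
- rejects with probability at least $3/4$ if $\|\chi\|\ge\kappa$.

It uses $\mathrm{poly}(B)\epsilon^2/\kappa^4$ samples, in sessions of length at most $\mathrm{poly}(B)/\epsilon^2$.

*Proof.* The procedure rejects if either of the following checks rejects.

(a) Run $n_1=\lceil B^2\epsilon^4/\kappa^4\rceil$ sessions. In each, multiply two independent averages of $2/\epsilon^2$ samples. Reject if the sum $W$ of these products is at least $\Theta=n_1\kappa^2/(4C)$.

(b) For each dyadic $t\in[\epsilon,B]$, run $\lceil Bt^2/\kappa^2\rceil$ sessions. In each, estimate $\chi(u)$ to within $t/4$ by Lemma 1(a), using $L\lceil128/t^2\rceil$ samples. Reject if some estimate exceeds $t/2$ in absolute value.

The sample counts are as claimed. Given the users drawn in (a), $W$ has mean $\Sigma=\sum\chi(u)^2$ and variance at most $2\epsilon^2\Sigma+n_1\epsilon^4$. Also $n_1\epsilon^4\le16\Theta^2/L^2$, and hence $\epsilon^2\le4\Theta/L$. By Chebyshev's inequality, except with probability $O(1/L)$, check (a) accepts if $\Sigma\le\Theta/2$ and rejects if $\Sigma\ge2\Theta$.

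If $\|\chi\|_\infty\le\kappa/B$, then $\Sigma\le\Theta/2$, and w.h.p. (b) also accepts.

If $\|\chi\|\ge\kappa$, some cluster has share $w$ of $\mathcal U$ and value $\chi_0$ with $w\chi_0^2\ge\kappa^2/C$. There are two cases.

- If $|\chi_0|\le\epsilon$, then $n_1w\ge L$. W.h.p. the cluster is drawn at least $n_1w/2$ times in (a), which gives $\Sigma\ge2\Theta$.
- Otherwise, take the dyadic $t$ with $t\le|\chi_0|<2t$. Then $w\ge\kappa^2/(4Ct^2)$. W.h.p. the cluster is drawn at scale $t$, and (b) rejects. ∎

Let $\mathcal G$ be the set of pairs $(\alpha_0,\alpha)$ with $|\alpha_0|\le\sqrt B+2$ and $\|\alpha\|_2\le1$ whose coordinates are multiples of $\nu/B$. Then $|\mathcal G|\le e^{BL}$.

**Algorithm 3: DISCOVER.** For each $(p,m)$, and all dyadic integers $r\le G$ and $b$ with $rb\le m$, put $\kappa=\epsilon/(B^2\sqrt r)$. Draw $\lceil8BG/r\rceil$ independent uniform blocks. For each drawn block:

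1. The candidates are the tests with parameter $p$ on $b$-element subsets of the block.
2. For each candidate $\phi$ and each $(\alpha_0,\alpha)\in\mathcal G$, apply Lemma 3 to $\chi=\phi-\alpha_0-\sum_j\alpha_j\phi_j$. Take the majority of $bB^3$ independent repetitions.
3. Certify $\phi$ if the majority rejects at every point of $\mathcal G$.

All candidates and grid points for a drawn block use the same data. One sample consists of one query with the block's probe and one reading of each $\phi_j$. This gives every $\chi$ an unbiased estimate with variance at most $1+\|\alpha\|_2^2\le2$.

**Lemma 4.** W.h.p., DISCOVER uses $\mathrm{poly}(B)(1+K/n)/\epsilon^2$ sweeps and certifies no explained test. It certifies every candidate of a drawn block for which
$$\min_{\|\alpha\|_2\le1}\Big\|\phi^\circ-\sum_j\alpha_j\phi_j^\circ\Big\|\ge\kappa.$$

*Proof.* Rounding the coefficients in (3) toward zero gives a point of $\mathcal G$ with $\|\chi\|_\infty\le2\nu\le\kappa/B$. A candidate satisfying the displayed condition has $\|\chi\|\ge\kappa$ at every grid point. In either case a majority errs with probability at most $e^{-bB^3/8}$. A union bound over at most $(2K)^be^{BL}$ pairs proves both claims about certification.

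The number of queries for one choice of parameters is at most
$$\mathrm{poly}(B)\cdot\frac Gr\cdot b\cdot\frac{r^2}{\epsilon^2}=\mathrm{poly}(B)\frac{Grb}{\epsilon^2}\le\mathrm{poly}(B)\frac K{\epsilon^2}.$$
Each session has length at most $\mathrm{poly}(B)/\epsilon^2$ and goes to a uniform user. Lemma 1(b) therefore bounds the number of queries per user as claimed. ∎

### A.2 The AMPLIFY subroutine

**Algorithm 4: AMPLIFY.** For each $(p,m)$ and each dyadic $\rho\in[1/K,1]$, repeat the following $L$ times independently.

1. For each $j$ and $u$, average $\ell$ readings of $\phi_j(u)$. Center these averages over users, and call the resulting function $Y_j$. Put
$$y^2=\sum_j\|Y_j\|^2,\qquad \Lambda\phi=(\langle Y_j,\phi\rangle)_{j\le J}.$$
2. Keep each block independently with probability $\rho$. Let $k$ be the number kept.
3. With fresh queries, estimate each $\Lambda\phi_j$ to Euclidean error $2y\nu$. For every item $i$ in a kept block, estimate $\Lambda v_i$ to error $2y\nu\sqrt{k/p}$.
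4. Consider every test $\phi$ on a $p$-feasible set $I$ inside the union of the kept blocks. Form the estimate $\widehat\Lambda\phi$ by linearity. Certify $\phi$ if
$$\min_{\|\alpha\|_2\le1}\Big\|\widehat\Lambda\phi-\sum_j\alpha_j\widehat\Lambda\phi_j\Big\|_2>\mathrm{err}(I):=y\nu\big(2\sqrt{k|I|}+3\sqrt B\big).$$

**Lemma 5.** AMPLIFY can be implemented in $\mathrm{poly}(B)\ell$ sweeps. W.h.p., it certifies no explained test, and it certifies every test considered in Step 4 for which
$$\min_{\|\alpha\|_2\le1}\Big\|\Lambda\Big(\phi-\sum_j\alpha_j\phi_j\Big)\Big\|_2>2\,\mathrm{err}(I).\tag{4}$$

*Proof.* Condition on Steps 1 and 2. In one sweep, let each user query a uniformly random kept block. Let $q$ be the probe of the block containing $i$. Then
$$\frac1n\sum_uY_j(u)\,k\,\mathbf 1\{u\text{ chose that block}\}\,\frac{Z_i(u)}{q_i}$$
has mean $\langle Y_j,v_i\rangle$ and variance at most $\|Y_j\|^2k/(np)$. Lemma 1(a), with $L\ell$ sweeps, gives error $2\|Y_j\|\nu\sqrt{k/p}$ in coordinate $j$. This yields the required estimates of $\Lambda v_i$. Fresh readings of the listed tests yield the estimates of $\Lambda\phi_j$ in the same way.

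Thus the minima in Step 4 and in (4) differ by at most $2y\nu(\sqrt{k|I|}+\sqrt B)$. This proves the last claim. The map $\Lambda$ annihilates constants and satisfies $\|\Lambda\chi\|_2\le y\|\chi\|$. For an explained test, the minimum in (4) is therefore at most $y\nu$, and the test is not certified. ∎

### A.3 One of the two subroutines succeeds

**Lemma 6.** Suppose that $\|\phi_j^\circ\|\le\gamma$ for all $j$, and that some probe $q$ has $\sum_iq_i\|v_i\|^2\ge\epsilon^2$. Then w.h.p. DISCOVER or AMPLIFY certifies a test.

*Proof.* **Step 1: a regular set of items.** Discard the items with $q_i<\epsilon^2/(4K)$ or $\|v_i\|<\epsilon/2$. They contribute at most $\epsilon^2/2$ to the sum. Group the others by the dyadic numbers $p,s$ with $p\le q_i<2p$ and $s\le\|v_i\|<2s$. Some group $I^*$ has $|I^*|ps^2\ge6\epsilon^2/L^2$, and it is $p$-feasible.

Choose the dyadic integer $m$ with $2m-1\le|I^*|<4m-1$. At least $m$ items of $I^*$ lie in blocks for $(p,m)$. Select exactly $m$ of them, and group the blocks by the dyadic order of the number of selected items they contain. By pigeonhole, there are dyadic integers $r,b$ with $m/L\le rb\le m$, and sets $I_1,\dots,I_r\subseteq I^*$ of size $b$ lying in distinct blocks. Writing $\Delta^2=rbps^2$, we have
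$$\Delta^2\ge\epsilon^2/L^3,\qquad r^2\le Grb\le K.\tag{5}$$
Together with (2), this gives
$$B\gamma^2\le\Delta^2/B^6,\qquad \nu\sqrt K\le\Delta/B^7.\tag{6}$$

Let $I_0$ be the union of the sets $I_a$. Some member $e_0$ of an orthonormal basis of $\mathcal H$ satisfies $\sum_{i\in I_0}|\langle v_i,e_0\rangle|\ge rbs/C$. Let $\psi_a$ be the test on $I_a$ whose signs are those of $\langle v_i,e_0\rangle$, and put $\psi=\frac1r\sum_{a=1}^r\psi_a^\circ$. Then
$$\|\psi_a^\circ\|\le\frac{2\Delta}{\sqrt r},\qquad\|\psi\|\ge\langle\psi,e_0\rangle\ge\frac{\Delta}{C\sqrt r}.$$

**Step 2: either DISCOVER succeeds or the list carries a useful direction.** Define $\Phi:\mathbb R^J\to\mathcal H$ by $\Phi\alpha=\sum_j\alpha_j\phi_j^\circ$. Let $\mathcal E$ be the image of the unit ball.

Suppose that at least $r/(8C)$ of the functions $\psi_a^\circ$ are at distance at least $\kappa=\epsilon/(B^2\sqrt r)$ from $\mathcal E$. DISCOVER misses all their blocks with probability at most $e^{-L}$, and Lemma 4 finishes the proof.

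Assume the contrary. Since $\mathcal E$ is convex and contains zero, and $\kappa\le\Delta/(4C\sqrt r)$,
$$\mathrm{dist}(\psi,\mathcal E)\le\kappa+\frac1{8C}\cdot\frac{2\Delta}{\sqrt r}\le\frac{\|\psi\|}2.$$
Project onto the eigenvectors of $\Phi\Phi^*$ with eigenvalues below $\|\psi\|^2/16$. Every point of $\mathcal E$ projects to norm at most $\|\psi\|/4$, so $\psi$ projects to norm at most $3\|\psi\|/4$. Hence one of the remaining unit eigenvectors $e$ has $|\langle\psi,e\rangle|\ge\|\psi\|/(2C)$. If $\lambda$ is its eigenvalue, then
$$\frac{\Delta^2}{16C^2r}\le\lambda\le B\gamma^2,\qquad\sum_{i\in I_0}|\langle v_i,e\rangle|\ge\frac{rbs}{2C^2}.\tag{7}$$
From (5), (6) and (7) we also get
$$\Delta\nu\le\frac{\Delta^2}{B^7r}\le\frac{\lambda}{B^5}.\tag{8}$$

**Step 3: a stronger test in direction $e$.** Call $I_a$ *good* if $\sum_{i\in I_a}|\langle v_i,e\rangle|\ge bs/(4C^2)$. Each such sum is at most $2bs$, so by (7) at least $r/(8C^2)$ sets are good. Put
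$$r'=\lceil2^{10}C^4r\lambda/\Delta^2\rceil\le2^{11}C^4r\lambda/\Delta^2.$$
Let $\rho$ be the dyadic number with $16C^2Lr'/r\le\rho<32C^2Lr'/r$. By (6) and (7),
$$1/K\le\rho\le B^6\lambda/\Delta^2\le1.$$

Consider one repetition of AMPLIFY with parameters $(p,m,\rho)$. The expected number of good sets in kept blocks is at least $2Lr'$. W.h.p. there are at least $r'$ of them, and $k\le2\rho G$. Let $I$ be the union of $r'$ such sets. It is $p$-feasible because $I\subseteq I^*$. Let $\phi$ be the test on $I$ whose signs are those of $\langle v_i,e\rangle$. Then
$$\langle\phi,e\rangle\ge\frac{\Delta\sqrt{r'/r}}{4C^2}\ge8\sqrt\lambda,\qquad\|\phi^\circ\|\le2\Delta,\qquad k|I|\le2\rho G\cdot\rho rb\le2\rho^2K.$$

**Step 4: this test is certified.** Let $z=\Phi^*e/\sqrt\lambda$. This is a unit vector with $\Phi z=\sqrt\lambda e$. Write the orthogonal projection of $\sum_jz_jY_j$ onto $\mathcal H$ as $\sqrt\lambda e+\zeta$.

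Before centering, the noise in $\sum_jz_jY_j$ is independent across users and has variance at most $1/\ell$. Hence $\mathbb E\|\zeta\|^2\le C\nu^2$. Also $\mathbb Ey^2\le B(\gamma^2+1/\ell)\le2\Delta^2/B^6$. By Markov's inequality, with probability at least $1/2$, the events of Step 3 hold together with $\|\zeta\|\le B\nu$ and $y\le\Delta$.

On this event, let $\|\alpha\|_2\le1$. We have $|\langle e,\Phi\alpha\rangle|\le\sqrt\lambda$ and $\|\Phi\alpha\|\le\sqrt B\gamma\le\Delta$. By (8),
$$z^\top\Lambda\Big(\phi-\sum_j\alpha_j\phi_j\Big)=\langle\sqrt\lambda e+\zeta,\ \phi^\circ-\Phi\alpha\rangle\ge8\lambda-\lambda-3B\nu\Delta\ge6\lambda.$$
On the other hand, (6) and (8) give
$$\mathrm{err}(I)\le3\rho\Delta\nu\sqrt K+3\sqrt B\Delta\nu\le\frac{3\lambda}B+\frac{3\lambda}{B^4}\le\lambda.$$
So (4) holds. W.h.p. this happens in one of the $L$ repetitions, and Lemma 5 applies. ∎

### A.4 Completing the proof

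By Lemmas 4 and 5, no appended test is explained. View tests as vectors with one coordinate per cluster, and let $A=\nu^2\mathrm{Id}+\sum_j\phi_j\phi_j^\top$.

Suppose $\phi^\top A^{-1}\phi\le1$, and put $\xi=A^{-1}\phi$. Then
$$\phi=\nu(\nu \xi)+\sum_j(\phi_j^\top \xi)\phi_j,\qquad\|\nu \xi\|_2^2+\sum_j(\phi_j^\top \xi)^2\le1,$$
so $\phi$ is explained. Every appended test therefore at least doubles $\det A$. After $J$ tests, $2^J\le(1+J/\nu^2)^C$. This fails for $J=B=CL$, so SPLIT returns before its list has $B$ tests.

Step 3 of SPLIT takes $\mathrm{poly}(B)/\epsilon^2$ sweeps by Lemma 1(a). It links all users of the same cluster, so the components are nice. If the graph is connected, consecutive distinct values of $\phi$ differ by at most $\gamma/C$. Hence $\|\phi^\circ\|\le\gamma$.

The first hypothesis of Lemma 6 thus holds in every iteration. If SPLIT returns "no split", the second hypothesis must fail. The bound on sweeps follows from Lemmas 4 and 5. ∎

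## B Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** By Lemma 2, every copy of CLEAVE runs on a nice set, so there are fewer than $2C$ copies. Fix one. Let $\bar V$ be the average of $V_u$ over its users, and put $g(\pi)=\max\bar V-\bar V(\pi)$. Let $w_u$ be the fraction of its users that belong to the cluster of $u$.

We claim that at the start of phase $\epsilon$, for all $\pi$ and $u$,
$$|\hat V(\pi)-\bar V(\pi)|\le\epsilon+\frac{g(\pi)}2,\qquad|V_u(\pi)-\bar V(\pi)|\le g(\pi)+\frac{4\epsilon}{w_u}.\tag{9}$$
Both inequalities hold for $\epsilon=1$. Suppose they hold for $\epsilon$. The first gives $|\max\hat V-\max\bar V|\le\epsilon$, and hence
$$\epsilon+\hat g\le3(\epsilon+g),\qquad g\le4(\epsilon+\hat g).\tag{10}$$

In Step 3 of Algorithm 1, first-order optimality gives $\sum_iq_i/\bar q_i\le K$ for every probe $q$. Each sweep estimates $\bar f(i)$ without bias and with variance at most $1/(n\bar q_i)$. By Lemma 1(a), the new estimate satisfies
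$$\sum_iq_i(\hat f(i)-\bar f(i))^2\le4K\nu^2\le\epsilon^2/12.$$
By Cauchy–Schwarz and (10), its error in the value of $\pi$ is at most $\epsilon/\sqrt{12\omega_\pi}\le(\epsilon+g(\pi))/2$.

If the phase ends without a split, Lemma 2 and Cauchy–Schwarz give $w_u\omega_\pi(V_u(\pi)-\bar V(\pi))^2\le\epsilon^2$. Therefore
$$|V_u(\pi)-\bar V(\pi)|\le\sqrt{3\epsilon(\epsilon+g(\pi))/w_u}\le g(\pi)+2\epsilon/w_u.$$
This proves (9) for $\epsilon/2$.

By (9), playing $\pi$ costs user $u$ at most $2g(\pi)+8\epsilon/w_u$. By (10), both $\omega_\pi g(\pi)$ and $g(\hat\pi)$ are at most $4\epsilon$. Every probe thus has expected regret at most $24\epsilon/w_u$. Since $\sum_u1/w_u\le Cn$, a sweep has conditional expected regret at most $24Cn\epsilon$.

Phase $\epsilon$ lasts at most $\mathrm{poly}(B)(1+K/n)/\epsilon^2$ sweeps. Put $\epsilon_*=\sqrt{(N+K)/T}$. The phases with $\epsilon\ge\epsilon_*$ contribute at most $\mathrm{poly}(B)(n+K)/\epsilon_*$. The others contribute at most $24Cn\lceil T/N\rceil\epsilon_*$. Both quantities are at most $\mathrm{poly}(B)\sqrt{(N+K)T}$.

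Finally, sum over the copies, pass to realized regret by Lemma 1(b), and multiply by $L$ for repeated arrivals within sweeps. ∎

**Proof of Theorem 2.** Let $p_u$ be the context distribution of user $u$, and let $\bar p$ be the average over users. Then $w_0p_u\le\bar p$, where we take $w_0=1$ if the distribution is common.

Spend the first $SL$ rounds recording contexts. This costs at most $2\min\{T,SL\}\le2\sqrt{SLT}$. Let $\hat p(x)$ be twice the empirical frequency of $x$, plus $1/S$. Then $\sum_x\hat p(x)=3$, and a Chernoff bound gives $\hat p\ge\bar p$ w.h.p.

Take the items to be the pairs $(x,a)$, and set
$$d^\pi_{(x,a)}=\frac{\hat p(x)}3\mathbf 1\{\pi(x)=a\},\qquad f_u(x,a)=\frac{w_0p_u(x)}{\hat p(x)}P_u(x,a).$$
Let $Z$ equal $w_0/3$ times the reward at the observed pair, and zero elsewhere. Then $|f_u|\le1$ and (1) holds. Values in this IF instance are $w_0/3$ times the true values. Theorem 1 with $K=SM$ gives the result, since the failure events contribute $O(1)$ in expectation. ∎

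**Proof of Theorem 3.** Consider $k$ Bernoulli bandits with $A\ge2$ arms, one of which is drawn uniformly in each round. Each has an independent, uniformly random best arm with mean $\frac12+\delta$. All other arms have mean $\frac12$.

Fix one bandit, and compare with the instance in which all of its arms have mean $\frac12$. Averaged over the best arm, the Kullback–Leibler divergence of that instance's history from the true history is $O(\delta^2T/(kA))$. By Pinsker's inequality, the best arm is played, given that this bandit is drawn, with probability at most $1/A+O(\delta\sqrt{T/(kA)})$. Taking $\delta$ to be a small multiple of $\min\{1,\sqrt{kA/T}\}$ gives regret $\Omega(\min\{T,\sqrt{kAT}\})$.

Apply this with $(k,A)=(S,M)$ and one cluster. Apply it again with $(k,A)=(N,2)$, giving all further arms reward zero. The second family has at most two clusters. The larger of the two bounds proves the claim for CB. For MDPs, let the first step lead to a uniformly random state, and give rewards only at the second step. ∎

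## C Proof of Theorem 4

In this section, $a\lesssim b$ means $a\le\mathrm{poly}(N,S,M,H,\log T)\,b$. For large $c_1$, each such factor below is at most $T^{0.01}$.

By randomized rounding we may assume that rewards are binary. A model $\mathcal M$ then assigns to each item $i=(h,x,a)$ a law $\mathcal M(i)$ of the reward and the next state. Let $\mathbb P^\pi_{\mathcal M}$ be the law of the trajectory under $\pi$, and let $i_h$ be the item visited at step $h$. Write
$$\mathrm{He}(P,Q)=\|\sqrt P-\sqrt Q\|_2,\qquad D_\Pi(\mathcal M,\mathcal M')=\max_{\pi\in\Pi}\mathrm{He}(\mathbb P^\pi_{\mathcal M},\mathbb P^\pi_{\mathcal M'}).$$

We use two inequalities. If a function $F$ vanishes outside an event $E$, Cauchy–Schwarz gives
$$|\mathbb E_PF-\mathbb E_QF|\le\|F\|_\infty\,\mathrm{He}(P,Q)\big(\sqrt{P(E)}+\sqrt{Q(E)}\big).\tag{11}$$
Replacing one step of the model at a time, and using the triangle inequality, gives
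$$\mathrm{He}^2(\mathbb P^\pi_{\mathcal M},\mathbb P^\pi_{\mathcal M'})\le H\,\mathbb E^\pi_{\mathcal M}\sum_h\mathrm{He}^2(\mathcal M(i_h),\mathcal M'(i_h)).\tag{12}$$

### C.1 Coarse Learning

**Lemma 7.** Let $\Pi$ be any set of policies. By playing $n\le T$ episodes from $\Pi$, a user with model $\mathcal M$ can w.h.p. find $\widehat{\mathcal M}$ with $D_\Pi(\mathcal M,\widehat{\mathcal M})\lesssim n^{-1/2}$.

*Proof.* Let $\widehat{\mathcal M}_t$ be the empirical model before episode $t$. Let $b_t(i)=1/(1+n_t(i))$, where $n_t(i)$ counts earlier visits to $i$. Bernstein's inequality, applied to each of the $2S$ outcomes, gives w.h.p.
$$\mathrm{He}^2(\mathcal M(i),\widehat{\mathcal M}_t(i))\le O(SL)\,b_t(i)\quad\text{for all }t,i.$$

Let $U_t(\pi)$ and $\hat U_t(\pi)$ be the expectations of $\sum_hb_t(i_h)$ under $\pi$ in the true and empirical models. Applying (12) in both directions gives
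$$\mathrm{He}^2(\mathbb P^\pi_{\mathcal M},\mathbb P^\pi_{\widehat{\mathcal M}_t})\lesssim\min\{U_t(\pi),\hat U_t(\pi)\}.$$
Since $Q\le2P+2(\sqrt P-\sqrt Q)^2$ pointwise, it follows that $\hat U_t\lesssim U_t$.

In episode $t$, play a maximizer $\pi_t$ of $\hat U_t$ over $\Pi$. The realized values of $b_t(i_h)$ sum to at most $K(1+\log n)$. By Lemma 1(b), $\sum_t\hat U_t(\pi_t)\lesssim\sum_tU_t(\pi_t)\lesssim1$. Output $\widehat{\mathcal M}_t$ for the $t$ that minimizes $\hat U_t(\pi_t)$. ∎

Start with one group containing all users. Let $\mathfrak M_1$ be the set of all models and $\Pi_1$ the set of all policies. Stages $k=1,2,3$ last $n_k=\lceil T^{0.45}\rceil,\lceil T^{0.7}\rceil,\lceil T^{0.8}\rceil$ sweeps, respectively. In stage $k$, each group does the following.

1. Every user applies Lemma 7 to $\Pi_k$. It obtains $\widehat{\mathcal M}_u$ with error at most a known $\eta_k\lesssim n_k^{-1/2}$.
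2. Link $u$ and $u'$ if $D_{\Pi_k}(\widehat{\mathcal M}_u,\widehat{\mathcal M}_{u'})\le2\eta_k$. The components become the new groups.
3. In each component choose a user $u_0$, and set
$$\mathfrak M_{k+1}=\{\mathcal M\in\mathfrak M_k:D_{\Pi_k}(\mathcal M,\widehat{\mathcal M}_{u_0})\le4C\eta_k\}.$$
Let $\Pi_{k+1}\subseteq\Pi_k$ consist of the policies that are optimal for some model in $\mathfrak M_{k+1}$.

Users of the same cluster are linked, so groups are nice. Linked users have true models within distance $4\eta_k$, and a component contains at most $C$ clusters. Hence $\mathfrak M_{k+1}$ contains the true models of the component.

By (11), any two models in $\mathfrak M_{k+1}$ assign values differing by $\lesssim\eta_k$ to each policy in $\Pi_k$. So every policy in $\Pi_{k+1}$ has suboptimality $\lesssim\eta_k$ in every model of $\mathfrak M_{k+1}$. The regret of the three stages is therefore
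$$\lesssim T^{0.45}+T^{0.7-0.225}+T^{0.8-0.35},$$
which is $O(\sqrt T)$.

### C.2 Linearization

Fix a final group. Put $\Pi=\Pi_4$ and $\eta=T^{-0.4}$, and choose any reference model $\widehat{\mathcal M}\in\mathfrak M_4$. Each user $u$ of the group has an optimal policy in $\Pi$, and $D_\Pi(\mathcal M_u,\widehat{\mathcal M})\lesssim\eta$.

Let $\hat V_h$ and $\hat Q$ be the optimal value functions of $\widehat{\mathcal M}$. For $i=(h,x,a)$, put $\Gamma(i)=\hat V_h(x)-\hat Q(i)\in[0,H]$. When a visit to $i$ yields reward $R$ and next state $x'$, put
$$X_i=R+\hat V_{h+1}(x')-\hat Q(i)\in[-H,H].$$
Given the visit, $X_i$ has mean zero under $\widehat{\mathcal M}$. Let $\delta_u(i)$ be its mean under $\mathcal M_u$.

Fix $\pi\in\Pi$. Let $\mu_i$ and $\hat\mu_i$ be the probabilities of visiting $i$ under $\mathcal M_u$ and $\widehat{\mathcal M}$. Call $i$ *retained* for $\pi$ if $\hat\mu_i\ge T^{-0.55}$. Apply (11) to the indicator of the visit, and to its product with $X_i$. For retained items this gives
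$$\frac{\hat\mu_i}2\le\mu_i\le2\hat\mu_i,\qquad|\mu_i-\hat\mu_i|\lesssim\eta\sqrt{\hat\mu_i},\qquad|\delta_u(i)|\lesssim\frac{\eta}{\sqrt{\hat\mu_i}}.\tag{13}$$
For the other items it gives $\mu_i\lesssim T^{-0.55}$.

**Values.** Let $x_1$ be the initial state. Telescoping along the trajectory gives
$$V_u(\pi)-\hat V_1(x_1)=\sum_i\mu_i(\delta_u(i)-\Gamma(i)).$$
The sum $\sum_i\hat\mu_i\Gamma(i)$ is the suboptimality of $\pi$ in $\widehat{\mathcal M}$, which is $\lesssim\eta$. Hence $\sqrt{\hat\mu_i}\,\Gamma(i)\lesssim\sqrt\eta$. Define
$$d_i^\pi=\frac{\hat\mu_i}H\mathbf 1\{i\text{ retained}\},\qquad f_u(i)=\frac{\delta_u(i)-\Gamma(i)}{5H}.$$
The vectors $d^\pi$ are known and have sum at most one. The vector $f_u\in[-1,1]^K$ depends only on the cluster of $u$, and not on $\pi$. By (13),
$$\Big|V_u(\pi)-\hat V_1(x_1)-5H^2\sum_id_i^\pi f_u(i)\Big|\lesssim T^{-0.55}+\eta^2+\eta^{3/2}.\tag{14}$$
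In particular, the left side is at most $T^{-1/2}$.

**Feedback.** For each visited retained item, the learner adds an independent standard Gaussian to $X_i$ and calls the result $W_i$. It runs CLEAVE on the group with the feedback
$$Z_i=\frac{\mathbf 1\{i\text{ retained}\}}{5H^2}\Big(\mathbf 1\{i\text{ visited}\}W_i-\hat\mu_i\Gamma(i)\Big).$$

This feedback is slightly biased. We compare it with an *ideal* process, in which each $W_i$ is shifted by
$$\theta_i=(\hat\mu_i/\mu_i-1)\,\delta_u(i).$$
Set $\theta_i=0$ for items that are not retained. By (13), retained items have $|\theta_i|\lesssim\eta^2/\hat\mu_i$. Therefore
$$|\theta_i|\lesssim T^{-0.25},\qquad\sum_i\mu_i\theta_i^2\lesssim T^{-1.05}.\tag{15}$$

In the ideal process, $\mathbb EZ_i=d_i^\pi f_u(i)$ exactly. Given a visit, $W_i$ has second moment at most $5H^2$, and at most $H$ items are visited. Cauchy–Schwarz gives
$$\mathbb E(\xi^\top Z)^2\le\frac2{25H^4}\sum_{i\text{ retained}}\big(5H^3\mu_i+H^3\hat\mu_i\big)\xi_i^2\le\sum_id_i^\pi\xi_i^2.$$
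So (1) holds. Apply Theorem 1 to each of the at most $C$ groups, and use (14). Except with probability $T^{-2}$ in the ideal process, the regret after the three stages is at most
$$\mathrm{poly}(C,\log T)\,H^2\sqrt{(N+HSM)T}+2\sqrt T.$$

**Returning to the real process.** Given the user and the policy, the two processes have the same trajectory law and differ only by the Gaussian shifts. By (15), the likelihood ratio of one real episode has second moment, under the ideal law, equal to
$$\mathbb E\exp\Big(\sum_{i\text{ visited}}\theta_i^2\Big)\le1+2\sum_i\mu_i\theta_i^2\le1+\frac1T.$$
By iterated conditioning, the likelihood ratio of the whole interaction has second moment at most $(1+1/T)^T<3$. Cauchy–Schwarz then bounds the real probability of the exceptional event by $\sqrt3/T$. Regret never exceeds $HT$, so this event and the failure events of Section C.1 contribute $O(H)$ to its expectation. ∎
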